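# UNIVERSAL APPROXIMATION WITH INTEGRABLE HIDDEN LAYER ACTIVATION FUNCTIONS: A PROOF BY CHANGE OF SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White [16] gave two universal approximation theorems for single hidden layer networks whose activation function $G$ is integrable with nonzero integral. If $G\in L_p$, $1\le p<\infty$, the networks are dense locally in $L_p$. If $G$ is continuous, they approximate continuous functions uniformly on compacta and measurable functions in measure. We give one short proof of both theorems. Integrating a hidden unit over the scale of its input produces a multiple of $1/(1-w'x)$, and differentiating this function in $w$ produces every monomial. Beyond elementary analysis, we need only Weierstrass's polynomial approximation theorem and the denseness of continuous functions in $L_p$. No duality, Fourier analysis or convolution is used.

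## 1. INTRODUCTION

In 1989, Stinchcombe and White [16] (SW) showed that a network with one hidden layer does not need a sigmoid activation function $G$ to be a universal approximator. It is enough that $G$ be integrable with nonzero integral and, depending on the metric, either $p$-integrable or continuous. Their argument builds the indicator of an interval from an equidistributed sequence of biases, deduces denseness on the line, and reaches higher dimensions through cosine polynomials.

Three shorter methods are available for results of this kind.

* *Duality* (Cybenko [1], Hornik [3]). The Hahn–Banach and Riesz representation theorems reduce the problem to showing that a measure annihilating every hidden unit is zero. This is settled by the uniqueness theorem for Fourier transforms.
* *Fourier synthesis* (Irie and Miyake [4], Funahashi [2]; see Siegel and Xu [15, (20)]). One finds a nonzero frequency at which the Fourier transform of $G$ does not vanish, writes complex exponentials as oscillatory integrals over the bias, discretizes, and assembles the target from exponentials.
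* *Convolution* (Leshno, Lin, Pinkus and Schocken [5], Pinkus [12], and the streamlined version in [15, Theorem 1]). One smooths $G$ by convolution, discretizes, proves that nonvanishing derivatives of every order are available, and differentiates in the weights to obtain polynomials. A variant uses an approximate identity to treat all continuous functions of one variable, and then needs a denseness theorem for ridge functions (see Xu, Light and Cheney [19]).

The recent survey [8] presents the duality proof for sigmoid activations. Monico [7] and Sung [17] give proofs by elementary separation arguments, but they use three and two hidden layers, respectively.

Our proof integrates over the scale of the input instead of over the bias. For integrable $G$ and $w'x<1$, the substitution $u=s(1-w'x)$ gives

$$\int_0^\infty G\big(s(1-w'x)\big)\,ds=\frac{1}{1-w'x}\int_0^\infty G(u)\,du. \tag{1}$$

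Riemann sums for the left side are networks. On the right side, $G$ survives only as a constant factor. The derivatives of $1/(1-w'x)$ in $w$ at $w=0$ are the monomials in $x$, multiplied by factorials. So if the constant is nonzero, networks approximate every polynomial, and Weierstrass's theorem finishes the proof.

The closest earlier argument is the convolution proof. We keep its Riemann sums and its differentiation, but we need neither a smoothing kernel nor an argument that derivatives do not vanish, because (1) yields the same explicit function for every $G$. The duality proof is also brief on the page, but it rests on three substantial theorems, none of which is needed here. In place of the transform, the choice of frequency and the expansion of the target used in Fourier synthesis, we differentiate one rational function. Our proof also covers the locally unbounded activations that SW allow, which lie outside the hypotheses of [3] and [5].

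The ingredients are not new. Obtaining monomials by differentiating in the weights comes from [5] and Mhaskar [6]; see also Park and Wojtowytsch [11], who comment on the activation $1/z$. The function $1/(1-w'x)$ is the classical Fantappiè kernel. The comparison of $\sum_k G(kt)$ with $t^{-1}\int_0^\infty G$ appears in Müntz's formula for the zeta function ([9]; see [18, Section 2.11] and [10]). The contribution of this paper is the use of (1) to prove universal approximation, which we have not seen elsewhere. We claim no priority for the denseness statements themselves.

Section 2 fixes notation and states the results, and Section 3 proves them.

## 2. MAIN RESULTS

Our notation is essentially that of SW. Fix $r\in\mathbb N=\{1,2,\dots\}$, and let a prime denote transposition. For Borel measurable $G:\mathbb R\to\mathbb R$, let $\Sigma^r(G)$ be the linear span of the functions

$$x\mapsto G(w'x+b),\qquad w\in\mathbb R^r\setminus\{0\},\quad b\in\mathbb R.$$

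As in SW, units with $w=0$ are excluded. Let $C^r$ and $M^r$ be the continuous and the Borel measurable real functions on $\mathbb R^r$, and put $Q_N=[-N,N]^r$. For $1\le p<\infty$, write $\|f\|_{p,S}$ for the $L_p$ norm of $f$ on a set $S$ with respect to Lebesgue measure. Put $\|f\|_{\infty,S}=\sup_S|f|$.

The space $L_p(\mathbb R^r,loc)$ consists of those $f\in M^r$ with $\|f\|_{p,Q_N}<\infty$ for all $N$. Distance in this space is measured by

$$\rho_{loc}(f,g)=\sum_{N=1}^\infty 2^{-N}\min\big(\|f-g\|_{p,Q_N},1\big).$$

For a Borel probability measure $\mu$ on $\mathbb R^r$, distance in $M^r$ is measured by

$$\rho_\mu(f,g)=\inf\{\varepsilon>0:\mu\{|f-g|>\varepsilon\}<\varepsilon\}.$$

A subset of $C^r$ is *uniformly dense on compacta* if it approximates every member of $C^r$ uniformly on every compact set.

SW assume that $G\in L_1(\mathbb R)$ and that $EG=\int_{\mathbb R}G$ is nonzero. Since (1) involves only a half-line, less is needed. We say that a locally integrable $G$ has a *nonzero tail* if, for some $\theta\in\mathbb R$ and $\sigma\in\{-1,1\}$, the limit

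$$c=\lim_{T\to\infty}\int_0^T G(\theta+\sigma u)\,du$$

exists, is finite and is not zero. SW's assumption implies this with $\theta=0$, because the limits for the two signs add up to $EG$.

**THEOREM 2.1:** Let $1\le p<\infty$, and suppose that $G\in L_p(\mathbb R,loc)$ has a nonzero tail. Then $\Sigma^r(G)$ is a $\rho_{loc}$-dense subset of $L_p(\mathbb R^r,loc)$. In particular, this holds whenever $G\in L_1(\mathbb R)\cap L_p(\mathbb R)$ and $EG\ne0$. □

For continuous $G$, the approximation can be made uniform.

**THEOREM 2.2:** Suppose that $G$ is continuous and has a nonzero tail. Then $\Sigma^r(G)$ is uniformly dense on compacta in $C^r$. It is also $\rho_\mu$-dense in $M^r$ for every Borel probability measure $\mu$ on $\mathbb R^r$. In particular, both conclusions hold whenever $G\in L_1(\mathbb R)$ is continuous and $EG\ne0$. □

The final sentences of these statements are Theorems 2.1 and 2.2 of SW. The proof of the second theorem printed in [16] infers uniform convergence from pointwise convergence of continuous functions on a compact set. That inference is invalid, as the sequence $nte^{-nt}$ on $[0,1]$ shows. The proof below obtains uniform approximation directly.

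SW illustrate the limits of their hypothesis with a sigmoid and with a single period of the sine function. The tail condition admits examples of both kinds. For the logistic function $1/(1+e^{-u})$, take $(\theta,\sigma)=(0,-1)$, which gives $c=\log2$. For $1_{(0,2\pi)}(u)\sin u$, take $(\pi,1)$, which gives $c=-2$. For the rectifier $\max(u,0)$, take $(1,-1)$, which gives $c=1/2$. More generally, we have the following.

**COROLLARY 2.3:** (a) In the final sentences of Theorems 2.1 and 2.2, the condition $EG\neq0$ may be replaced by the condition that $G$ is not almost everywhere zero. (b) The conclusions of Theorem 2.2 hold for every continuous nonconstant $G$ having a finite limit at $+\infty$ or at $-\infty$. □

Part (b) contains Cybenko's theorem [1] for continuous sigmoids, monotone or not.

## 3. MATHEMATICAL PROOFS

We use two textbook facts, neither of which concerns networks.

**(W)** Every continuous real function on $Q_N$ is a uniform limit of polynomials (Weierstrass; see [13, Theorem 7.32]).

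**(D)** If $\nu$ is a Borel measure on a Euclidean space that is finite on compact sets, and $1\le p<\infty$, then the continuous functions with compact support are dense in $L_p(\nu)$ [14, Theorems 2.18 and 3.14].

We treat the two theorems together. In both lemmas, either $p<\infty$ and $G$ is as in Theorem 2.1, or $p=\infty$ and $G$ is as in Theorem 2.2. Replacing $G(u)$ by $G(\theta+\sigma u)/c$ preserves these hypotheses and leaves $\Sigma^r(G)$ unchanged. We may therefore assume that

$$F(T)\equiv\int_0^TG(u)\,du\to1\quad\text{as }T\to\infty.$$

Put $I=[1/2,3/2]$. The first lemma is the finite form of (1).

**LEMMA 3.1:** For every $\varepsilon>0$ there is $g\in\Sigma^1(G)$ with $\|g(t)-1/t\|_{p,I}<\varepsilon$.

PROOF: For $m>1$ and $t\in I$, the substitution $u=st$ gives

$$R(t)\equiv\int_{1/m}^mG(st)\,ds=\frac{F(mt)-F(t/m)}{t}.$$

Since $F$ tends to $1$ at infinity and to $0$ at zero, $R(t)\to1/t$ uniformly on $I$ as $m\to\infty$. Fix $m$ with $\|R(t)-1/t\|_{p,I}<\varepsilon$. It now suffices to show that $\|R_n-R\|_{p,I}\to0$, where $R_n\in\Sigma^1(G)$ is the Riemann sum

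$$R_n(t)=d\sum_{k=1}^nG(s_kt),\qquad d=\frac{m-1/m}{n},\quad s_k=\frac1m+kd.$$

If $G$ is continuous, then $G(st)$ is uniformly continuous on $[1/m,m]\times I$, so $R_n\to R$ uniformly on $I$.

Otherwise $p<\infty$. Given $\delta>0$, use (D) to choose a continuous $H$ such that $\Delta=G-H$ satisfies $\|\Delta\|_{p,[0,2m]}\le\delta$. Then $\|\Delta(s_kt)\|_{p,I}\le s_k^{-1/p}\delta\le m\delta$. So replacing $G$ by $H$ changes each $R_n$ by at most $m^2\delta$ in norm. By Hölder's inequality, it changes $R(t)$ by at most $t^{-1}\int_0^{2m}|\Delta|\le4m\delta$. The Riemann sums for $H$ converge uniformly, as above, and hence

$$\limsup_{n\to\infty}\|R_n-R\|_{p,I}\le(m^2+4m)\delta.$$

Let $\delta\to0$. □

The second lemma passes from this one function of one variable to all polynomials in $r$ variables. Fix $Q=Q_N$. For $A(x)=w'x+b$ with $w\ne0$, and any Borel function $\varphi$,

$$\|\varphi\circ A\|_{p,Q}\le C\,\|\varphi\|_{p,A(Q)}, \tag{2}$$

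where $C$ does not depend on $\varphi$. For $p=\infty$, take $C=1$. For $p<\infty$, integrate first in a coordinate $x_i$ with $w_i\neq0$, which gives $C^p=(2N)^{r-1}/|w_i|$.

In particular, $\Sigma^r(G)$ restricts to a subspace of $L_p(Q)$ when $p<\infty$, and of $C(Q)$ when $p=\infty$. Let $V$ be its closure in that space. In either case, $V$ is a linear space closed under uniform limits on $Q$.

**LEMMA 3.2:** $V$ contains every polynomial.

PROOF: Let $U$ be the open set $\{w\in\mathbb R^r:\sum_i|w_i|<1/(2N)\}$. For $w\in U$, the function $A_w(x)=1-w'x$ maps $Q$ into $I$. We prove by induction on $k\ge0$ that

$$P/A_w^{k+1}\in V\quad\text{for all }w\in U\text{ and all monomials }P\text{ of degree }k. \tag{3}$$

Taking $w=0$ in (3) then gives the lemma.

Let $k=0$. If $w\ne0$, then $g\circ A_w\in\Sigma^r(G)$ for every $g\in\Sigma^1(G)$, so Lemma 3.1 and (2) give $1/A_w\in V$. The case $w=0$ follows because $1/A_w\to1$ uniformly on $Q$ as $w\to0$.

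Suppose (3) holds for $k$, and let $e_i$ be the $i$th unit vector. For small $h\ne0$ we have $w+he_i\in U$, so $V$ contains

$$\frac1h\left[\frac{P}{(A_w-hx_i)^{k+1}}-\frac{P}{A_w^{k+1}}\right]=(k+1)\frac{x_iP}{A_w^{k+2}}+O(h).$$

The error term is uniform on $Q$ by Taylor's theorem, since $t^{-k-1}$ has a bounded second derivative on $I$. Letting $h\to0$ gives $x_iP/A_w^{k+2}\in V$. Every monomial of degree $k+1$ has the form $x_iP$, so the induction is complete. □

It remains to express this conclusion in the metrics of Section 2.

PROOF OF THEOREM 2.1: By (2), $\Sigma^r(G)\subset L_p(\mathbb R^r,loc)$. Given $f\in L_p(\mathbb R^r,loc)$ and $\varepsilon>0$, choose $N$ with $2^{-N}<\varepsilon$. By (D) and (W), polynomials are dense in $L_p(Q_N)$. Lemma 3.2 therefore gives $g\in\Sigma^r(G)$ with $\|f-g\|_{p,Q_N}<\varepsilon$. Then $\rho_{loc}(f,g)\le\varepsilon+2^{-N}<2\varepsilon$. □

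PROOF OF THEOREM 2.2: Every compact set lies in some $Q_N$. Uniform denseness on compacta thus follows from (W) and Lemma 3.2 with $p=\infty$.

Now let $f\in M^r$ and $\varepsilon>0$. Choose $N$ so that $B=\{x\in Q_N:|f(x)|\le N\}$ has $\mu(B)>1-\varepsilon$. By (D), there is a continuous $\varphi$ with $\int|f1_B-\varphi|\,d\mu<\varepsilon^2$. Markov's inequality gives $\mu\{|f1_B-\varphi|>\varepsilon\}<\varepsilon$. Choose $g\in\Sigma^r(G)$ with $|\varphi-g|<\varepsilon$ on $Q_N$. Then $\mu\{|f-g|>2\varepsilon\}<2\varepsilon$, so $\rho_\mu(f,g)\le2\varepsilon$. □

PROOF OF COROLLARY 2.3: (a) Suppose that $G\in L_1(\mathbb R)$ has no nonzero tail. Then $\int_\theta^\infty G=0$ for every $\theta$. Hence $G$ integrates to zero over every interval, and so vanishes almost everywhere.

(b) After a reflection, we may assume that $G(u)\to L$ as $u\to+\infty$. Since $G$ is continuous and not identically $L$, there are $a<b$ with $\int_a^bG\ne(b-a)L$. Put $H(u)=G(b+u)-G(a+u)$. As $T\to\infty$,

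$$\int_0^TH=\int_{a+T}^{b+T}G-\int_a^bG\ \longrightarrow\ (b-a)L-\int_a^bG\neq0.$$

Thus Theorem 2.2 applies to $H$, and $\Sigma^r(H)\subset\Sigma^r(G)$. □
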